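# A Short Proof of a Corrected Consistency Theorem for Non-parametric Regression in a Truncated Sample

Claude

*Autonomous unpublished manuscript*

KEY WORDS: truncated regression, semi-parametric, backfit, score equation

## Abstract

Levy (1999) estimates a regression function from a truncated sample by inverting a kernel smooth, the error law being known up to a parameter $\theta\in\mathbb R^p$. His main theorem asserts that every convergent sequence of solutions is consistent. That statement is false as printed. We give a short proof under added conditions which justify steps that his argument takes for granted: a convex parameter set with the truth in its interior, a smooth score whose Jacobian converges uniformly, and an integrable bound on the score near the truth.

For the score equation used in his proof, the result holds for every $p$, and convergence of the solutions need not be assumed. For interior fixed points of his algorithm, it holds when $p=1$ and locally for every $p$, but can fail globally when $p=2$. The regression function is recovered at a random design point and, under a boundedness condition, at each fixed point of positive density.

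## 1 Introduction

We study the model

$$y=g(\mathbf x)+\epsilon, \tag{1.1}$$

in which $(y,\mathbf x)$ is recorded only if $y>0$. The function $g$ is unknown, and $\epsilon$ has density $f_{\theta^*}$ for an unknown $\theta^*\in\Theta\subset\mathbb R^p$. The mean of a recorded response is an increasing transformation of $g(\mathbf x)$ which depends on $\theta^*$. Levy (1999) smooths the responses and inverts this transformation at a likelihood estimate $\hat\theta_n$. His Theorem 3 states that if a sequence of solutions $\hat\theta_n$ converges, then its limit is $\theta^*$ and the resulting estimate of $g$ is consistent.

Other non-parametric estimators for truncated samples are due to Lewbel and Linton (2002), Park, Simar and Zelenyuk (2008) and Chen (2010). We know of no proof of Levy's theorem besides his own. It obtains uniform convergence of the smooth by Fourier inversion and then applies a mean value expansion to the score. Such an expansion is not valid for vector functions (Feng et al., 2014), and a nonsingular Jacobian does not make a map one-to-one (Gale and Nikaidô, 1965).

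We retain Levy's plan of showing that the score vanishes at the truth and then using his rank condition. Two observations shorten and complete it. First, the observations are exchangeable, so the smooth need only converge at one random point. Uniform convergence is unnecessary, and regions of low density need no separate treatment. Second, the Jacobian in his proof is a Hessian. It is negative semidefinite at the truth and its eigenvalues cannot cross zero, so it is negative definite everywhere.

The tools are classical. For uniqueness from definiteness see Gale and Nikaidô (1965) and Mäkeläinen, Schmidt and Styan (1981). The kernel argument combines the variance bound of Parzen (1962) with truncation of the response, as in Stone (1977).

We do not prove the printed statement, because it is false. Section 2 gives the estimator and lists what we add. Section 3 proves consistency. Section 4 gives two counterexamples, which the proof does not use, and Section 5 concludes.

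## 2 The Estimator

Let $(y_i,\mathbf x_i)$, $i=1,\dots,n$, be iid recorded pairs. Expectations involving $(y,\mathbf x)$ refer to their law. If the regression value is $u$ and the parameter is $\theta$, a recorded response has log density and mean

$$\ell(y,u,\theta)=\log\frac{f_\theta(y-u)}{1-F_\theta(-u)},\qquad m_\theta(u)=\int_0^\infty y\,e^{\ell(y,u,\theta)}\,dy .$$

The conditional mean $r(\mathbf x)=m_{\theta^*}(g(\mathbf x))$ is estimated by

$$\hat r_n(\mathbf x)=\frac{\sum_i y_iK((\mathbf x-\mathbf x_i)/\lambda_n)}{\sum_i K((\mathbf x-\mathbf x_i)/\lambda_n)} .$$

Assumptions labelled A are Levy's.

**A1:** $g$ is continuous on $\mathbb R^k$ and $\mathbb Ey<\infty$.

**A2:** Before truncation, $\mathbf x$ is independent of $\epsilon$ and has a continuous density $h$.

**A3:** $f_{\theta^*}$ is everywhere positive and has mean zero.

**A4:** $K$ is a density with an integrable characteristic function, $\lambda_n\to0$, and $\sqrt n\lambda_n^k\to\infty$.

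Of A4 we use only that $K$ is a bounded density, $\lambda_n\to0$ and $n\lambda_n^k\to\infty$.

**Theorem 1** *Under A1–A4, $\hat r_n(\mathbf x)-r(\mathbf x)\to_p0$ when $\mathbf x$ is $\mathbf x_1$ or an independent draw of the regressor. The same holds at each fixed $\mathbf x$ with $h(\mathbf x)>0$ if $h$ and $gh$ are bounded, or if $K$ has bounded support.*

The appendix contains the proof. Boundedness of $h$ and $gh$ is also used in Levy's appendix.

**A5:**

- i. $\Theta$ is compact and contains $\theta^*$.
- ii. The function $\ell(y,g(\mathbf x),\theta)$ differs from $\ell(y,g(\mathbf x),\theta^*)$ when $\theta\ne\theta^*$.
- iii. It is almost surely continuous in $\theta$.
- iv. Each $m_\theta$ is strictly increasing, and $m_\theta^{-1}$ is defined on an open set $U$ which contains $r(\mathbf x)$ almost surely.
- v. $\mathbb E\sup_\theta|\ell(y,g(\mathbf x),\theta)|<\infty$.

Levy expresses (iv) through the criterion that the hazard of $F_\theta$ times its mean residual life has supremum below one on $U$. We have stated the invertibility for which he imposes it. Our proof needs only (i) and (iv).

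Put $\hat r_i=\hat r_n(\mathbf x_i)$. If this is undefined or lies outside $U$, where Levy's conditions give no control, replace it by a fixed $t_0\in U$. Given $\hat\theta_n$, the estimate of $g$ is

$$\hat g_n(\mathbf x)=m_{\hat\theta_n}^{-1}(\hat r_n(\mathbf x)).$$

Levy describes $\hat\theta_n$ in two ways. Both lead to an equation

$$S_n(\hat\theta_n)=0,\qquad S_n(\theta)=\frac1n\sum_{i=1}^n s(y_i,\hat r_i,\theta). \tag{2.1}$$

His *proof* differentiates through $m_\theta^{-1}$, which gives the **total score**

$$s(y,t,\theta)=\nabla_\theta\big[\ell(y,m_\theta^{-1}(t),\theta)\big].$$

His *algorithm* alternates inversion with maximum likelihood. A fixed point is a value $\hat\theta_n$ which maximizes

$$\theta\mapsto\frac1n\sum_{i=1}^n\ell\big(y_i,m_{\hat\theta_n}^{-1}(\hat r_i),\theta\big) \tag{2.2}$$

over $\Theta$. An interior fixed point solves (2.1) with the **partial score**

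$$s(y,t,\theta)=\nabla_\theta\ell(y,u,\theta)\big|_{u=m_\theta^{-1}(t)} .$$

This is the distinction between profiling and backfitting studied by Van Keilegom and Carroll (2007). We treat both. The remaining conditions refer to whichever score is used.

**A6:** For each $\theta\in\Theta$, $\nabla S_n(\theta)\to_p J(\theta)$, a nonsingular matrix.

This is the meaning of A6 in Levy's proof. His expanded formulas contain chain-rule slips, so we do not reproduce them. He also assumes that $f_\theta$, $m_\theta^{-1}$ and their $\theta$-gradients are Lipschitz on $U$ for $\theta$ near $\theta^*$. We drop those four conditions and add the following.

**B1:** $\Theta$ is convex and $\theta^*$ is an interior point.

**B2:** $m_\theta(u)$ is continuous in $\theta$, $s$ is continuously differentiable in $\theta$, and the convergence in A6 is uniform on $\Theta$.

**B3:** For $\theta$ in an open ball $N\subset\Theta$ about $\theta^*$, $s(y,t,\theta)$ is continuous in $t\in U$ and $|s(y,t,\theta)|\le D(y)$, where $\mathbb ED(y)<\infty$.

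Each corresponds to a step in Levy's argument. He uses first-order conditions and expands along a segment in $\Theta$ (B1). He applies A6 at a random point (B2). He replaces $\hat r_n$ by $r$ in a score containing $1/f_\theta$, a factor which his Lipschitz conditions do not bound (B3).

## 3 Consistency

We first identify the limit of the score near the truth.

**Theorem 2** *Under A1–A6 and B1–B3, $S_n(\theta^*)\to_p0$ for either score. For the total score, $S_n(\theta)\to_p\nabla L(\theta)$ for each $\theta\in N$, where $L$ is a function on $N$ with a maximum at $\theta^*$.*

*Proof.* Fix $\theta\in N$. By exchangeability,

$$\mathbb E\Big|S_n(\theta)-\frac1n\sum_i s(y_i,r(\mathbf x_i),\theta)\Big|\le\mathbb E\big|s(y_1,\hat r_1,\theta)-s(y_1,r(\mathbf x_1),\theta)\big| .$$

The last integrand is at most $2D(y_1)$, and it tends to zero in probability by Theorem 1 and continuity on the open set $U$. Dominated convergence and the law of large numbers give $S_n(\theta)\to_p\mathbb Es(y,r(\mathbf x),\theta)$.

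For the total score, put

$$L(\theta)=\mathbb E\big[\ell(y,m_\theta^{-1}(r(\mathbf x)),\theta)-\ell(y,g(\mathbf x),\theta^*)\big].$$

By B3 this is finite on $N$ and may be differentiated under the expectation, so the limit is $\nabla L(\theta)$. The subtracted term is the true conditional log density. Jensen's inequality therefore gives $L\le0=L(\theta^*)$, and so $\nabla L(\theta^*)=0$.

For the partial score, apply the same reasoning to $\mathbb E[\ell(y,g(\mathbf x),\theta)-\ell(y,g(\mathbf x),\theta^*)\mid\mathbf x]$. The integrand has gradient $s(y,m_\theta(g(\mathbf x)),\theta)$. For almost every $\mathbf x$ we have $m_\theta(g(\mathbf x))\in U$ when $\theta$ is near $\theta^*$, so B3 applies. Hence $\mathbb E[s(y,r(\mathbf x),\theta^*)\mid\mathbf x]=0$. □

**Theorem 3** *Assume A1–A6 and B1–B3, and let $\hat\theta_n\in\Theta$ solve (2.1) with probability tending to one. Suppose that one of the following holds:*

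*(a) $s$ is the total score;*

*(b) $p=1$;*

*(c) with probability tending to one, $\hat\theta_n$ lies in a sufficiently small fixed closed ball about $\theta^*$.*

*Then $\hat\theta_n\to_p\theta^*$. In particular, any limit $\theta_0$ of the sequence equals $\theta^*$. Moreover, $\hat g_n(\mathbf x)-g(\mathbf x)\to_p0$ at every random or fixed $\mathbf x$ covered by Theorem 1.*

*Proof.* Write $v=\theta-\theta^*$ and integrate $\nabla S_n$ along the segment from $\theta^*$ to $\theta$. Since $S_n(\theta^*)\to_p0$, B2 gives

$$\sup_\Theta|S_n-S|\to_p0,\qquad S(\theta)=\int_0^1J(\theta^*+\tau v)\,v\,d\tau . \tag{3.1}$$

As a uniform limit of continuous functions, $J$ is continuous. Thus $S$ is continuous and has derivative $J(\theta^*)$ at $\theta^*$. Also $S(\hat\theta_n)\to_p0$. By compactness, $\hat\theta_n\to_p\theta^*$ follows once we show that $\theta^*$ is the only zero of $S$ in $\Theta$, or in the ball in case (c).

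In case (a), $J$ is symmetric, being a limit of Hessians. By Theorem 2, $S=\nabla L$ on $N$. So $J(\theta^*)$ is the Hessian of $L$ at a maximum and has no positive eigenvalue. The ordered eigenvalues of $J$ are continuous on the connected set $\Theta$, and by A6 they never vanish. They are therefore negative everywhere, and (3.1) gives $v'S(\theta)<0$ for $v\ne0$.

In case (b), $J$ is a scalar of constant sign. In case (c), $\int_0^1J(\theta^*+\tau v)\,d\tau$ is close to $J(\theta^*)$ and hence invertible. In both cases $S(\theta)\neq0$ for $v\ne0$.

Finally, fix $\rho>0$. The two numbers $m_{\hat\theta_n}(g(\mathbf x)\pm\rho)$ converge in probability to $m_{\theta^*}(g(\mathbf x)\pm\rho)$, which lie strictly on either side of $r(\mathbf x)$. By Theorem 1 they enclose $\hat r_n(\mathbf x)$ with probability tending to one. On that event $\hat g_n(\mathbf x)$ exists and is within $\rho$ of $g(\mathbf x)$, because $m_{\hat\theta_n}$ is continuous and strictly increasing. □

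## 4 Two Counterexamples

Convexity cannot be omitted from Theorem 3, and case (a) does not extend to the partial score. Both examples use the familiar fact that the unobserved lower tail of the error can conceal a shift in $g$.

**Theorem 4** *There are two models with $p=2$ and interior $\theta^*$ which satisfy A1–A5, Levy's four Lipschitz conditions, and A6, B2 and B3 for both scores, and which have the following properties.*

*(i) In the first, $\Theta$ is a union of two discs. There are fixed points of the algorithm, and also roots of the total score, which converge in probability to some $\theta_0\ne\theta^*$.*

*(ii) In the second, $\Theta$ is a rectangle. There are fixed points of the algorithm which converge in probability to some $\theta_0\ne\theta^*$.*

*These solutions exist with probability tending to one, and the corresponding $\hat g_n$ is inconsistent.*

*Proof.* **The error laws.** For $a=(a_1,a_2)$ near $(1,1)$ and $c$ near $1$, let $\varphi_{a,c}$ be the density proportional to

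$$\exp(-a_1e^2-a_2e^3)\quad(e\ge0),\qquad \exp(-ce^2)\quad(e<0).$$

Its mean $\mu(a,c)$ is smooth, and $\partial\mu/\partial c=-\operatorname{Cov}(e,e^21\{e<0\})>0$. We use the centred densities $f(e)=\varphi_{a,c}(e+\mu)$.

These densities are positive and strictly log-concave, so their hazards are strictly increasing. Hazard times mean residual life is then below one, uniformly on bounded sets, and $m$ is strictly increasing. The densities and their first parameter derivatives are Lipschitz on $\mathbb R$.

If the regression value is $u$ and $z=\mu-u>0$, the recorded response has density

$$q_{a,z}(y)\propto\exp\{-a_1(y+z)^2-a_2(y+z)^3\},\qquad y>0. \tag{4.1}$$

Let the truth be $a=(1,1)$, $c=1$ and $g\equiv u_0=\mu((1,1),1)-1$. Then $z=1$ and $r$ is constant.

**Coordinates.** At the truth, the three scores of (4.1) span the centred polynomials of degree at most three. The $z$-score is a quadratic which decreases on $y>0$, so the mean has a negative $z$-derivative. Hence there is a smooth $\zeta(a)$, with $\zeta(1,1)=1$, such that $q_{a,\zeta(a)}$ has mean $r$.

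The two scores of this subfamily span the centred polynomials of degree at most three which are uncorrelated with $y$. The $z$-score is not orthogonal to them, since it is not a multiple of $y-r$. We may therefore choose linear coordinates $\eta$ for $a-(1,1)$, and $w=\alpha(z-\zeta(a))$ with $\alpha\ne0$, in which the Fisher form is $|\eta|^2+2\eta_1w+(1+\kappa)w^2$ for some $\kappa>0$. The Kullback–Leibler divergence from the truth is then a smooth function

$$\Delta(\eta,w)=\tfrac12\{\eta_2^2+(\eta_1+w)^2+\kappa w^2\}+O(|(\eta,w)|^3). \tag{4.2}$$

Let $H:\Theta\to\mathbb R^2$ and $\Gamma:\Theta\to\mathbb R$ be smooth, with $(H,\Gamma)$ vanishing exactly at $\theta^*=0$. For small $\delta>0$, define $a(\theta)$ and then $c(\theta)$ by

$$\eta=\delta H(\theta),\qquad \alpha\{\mu(a,c)-\zeta(a)-u_0\}=-\delta\Gamma(\theta).$$

The second equation has a smooth solution because $\partial\mu/\partial c>0$. This defines $f_\theta$.

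Writing $u=u_0-\delta\omega/\alpha$ gives $w=\delta(\omega-\Gamma(\theta))$. Thus $u=m_\theta^{-1}(r)$ corresponds to $\omega=\Gamma(\theta)$, and A5(ii) follows from (4.2) at $\omega=0$. As $\delta\to0$, the function $\delta^{-2}\Delta$ converges with two derivatives, uniformly for $\theta\in\Theta$ and bounded $\omega$, to

$$\Psi(\theta,\omega)=\tfrac12\{H_2^2+(H_1+\omega-\Gamma)^2+\kappa(\omega-\Gamma)^2\}.$$

The expected total and partial scores, multiplied by $-\delta^{-2}$, therefore converge in $C^1$ to

$$T=\tfrac12\nabla|H|^2\qquad\text{and}\qquad P=T-H_1\nabla\Gamma .$$

We choose $H$ and $\Gamma$ to have this property:

$(*)$ The Jacobians of $T$ and $P$ are nonsingular on $\Theta$. The field $P$ has an interior zero $\bar\theta$ with $\Gamma(\bar\theta)\ne0$. This zero is the unique minimizer of $\Psi(\cdot,\Gamma(\bar\theta))$, and the Hessian there is positive definite.

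**Model (i).** Let $\Theta$ consist of the closed unit discs about $0$ and $\bar\theta=(3,0)$. Put $(H,\Gamma)=(\theta,0)$ on the first and $(H,\Gamma)=(\theta-\bar\theta,1)$ on the second. Then $T=P=H$. Also $\Psi(\cdot,1)$ is at least $\kappa/2$ on the first disc and equals $|H|^2/2$ on the second. This gives $(*)$. For every small $\delta$, the pair $(\bar\theta,\,u_0-\delta/\alpha)$ reproduces the true law of the data exactly, so both expected scores vanish at $\bar\theta$.

**Model (ii).** For small $\beta>0$, take $\Theta=[-1,2]\times[-\beta/12,\beta/12]$, $H=\theta$ and $\Gamma=\theta_1-G$, where

$$G=\beta(1-\theta_1)\theta_2+\frac{\beta^2}6\int_0^{\theta_1}(4t+1)(t-1)\,dt .$$

Then $T=\theta$ and

$$P=\Big(\tfrac{\beta^2}6\theta_1(4\theta_1+1)(\theta_1-1)-\beta\theta_1\theta_2,\ \ \theta_2+\beta\theta_1(1-\theta_1)\Big).$$

This field vanishes at $\bar\theta=(1,0)$, although

$$\det\nabla P=-\beta^2/6-\beta\theta_2\le-\beta^2/12\quad\text{on }\Theta.$$

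As $\beta\to0$, we have $\Gamma(\bar\theta)\to1$, and $\Psi(\cdot,\Gamma(\bar\theta))$ tends in $C^2$ on bounded sets to $\frac12\{\theta_2^2+1+\kappa(1-\theta_1)^2\}$. Fix $\beta$ so small that $\Gamma(\bar\theta)\neq0$ and the Hessian of $\Psi(\cdot,\Gamma(\bar\theta))$ is positive definite on $\Theta$. Its gradient at $\bar\theta$ is $P(\bar\theta)=0$, so $(*)$ holds.

**Passage to the sample.** We use two standard stability facts. An interior zero with nonsingular Jacobian persists nearby under small $C^1$ perturbations. If a function on a compact set has a unique minimizer, which is interior and nondegenerate, then any sufficiently near critical point of a small $C^2$ perturbation is that perturbation's unique minimizer. We can thus fix $\delta$ so that $(*)$ holds for the exact expected scores and divergence, at a point $\theta_0$ near $\bar\theta$.

Let $k=1$, let $h$ be a continuous density supported on $[0,1]$, let $K$ be the Cauchy density, and put $\lambda_n=n^{-1/5}$. Then A1–A4 hold. The responses are independent of the regressors, and every normalized kernel weight on $[0,1]$ is at most $2n^{-3/5}$. Hence $\mathbb E(\hat r_n(\mathbf x_i)-r)^4=O(n^{-6/5})$, and a union bound gives

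$$\max_i|\hat r_n(\mathbf x_i)-r|\to_p0. \tag{4.3}$$

Take $U$ to be a short interval about $r$. By (4.3), with probability tending to one no fitted value is replaced by $t_0$.

On the relevant compact sets $m_\theta^{-1}(t)$ is smooth, and by (4.1) $\ell$ is a cubic in $y$ with smooth coefficients. This gives the rest of A5, the remaining Lipschitz conditions and B3. By (4.3) and the law of large numbers for $y,y^2,y^3$, both sample scores converge in probability in $C^1$ to the expected scores. So A6 and B2 hold.

The first stability fact now gives roots $\hat\theta_n\to_p\theta_0$ of the partial score, and in model (i) of the total score as well. For the roots of the partial score, (2.2) converges in probability in $C^2$ to a constant minus the divergence at $\omega=\Gamma(\theta_0)$. By the second fact they maximize (2.2) with probability tending to one, so they are fixed points. In all cases $\hat g_n(\mathbf x)\to_pu_0-\delta\Gamma(\theta_0)/\alpha\ne u_0$. □

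## 5 Conclusion and Extensions

Under B1–B3, consistency follows from a variance bound, dominated convergence and the sign of a Hessian. In cases (a) and (b) of Theorem 3, convergence of the solutions is a conclusion, whereas Levy assumes it. Theorem 4 shows that some correction to his statement is unavoidable. We have not shown that interiority, B2 and B3 are each necessary, nor derived B3 from his four Lipschitz conditions.

The bound in B3 can be relaxed to allow scores that grow with $t$. Suppose that

$$c_11\{|u|\le R_1\}\le K(u)\le c_21\{|u|\le R_2\}$$

for positive constants, as for the Epanechnikov kernel. Then Theorems 2 and 3 hold with the bound $D(y)+\Phi(t)$, where $\Phi\ge0$ is convex on $(0,\infty)$ and $\mathbb E\Phi(y)<\infty$.

To see this, we use a covering argument of the kind in Devroye and Wagner (1980). Let $W_{ij}$ be the weight of $y_j$ in $\hat r_n(\mathbf x_i)$. Cover the ball of radius $R_2\lambda_n$ about $\mathbf x_j$ by a fixed number of sets of diameter at most $R_1\lambda_n$. If one set contains $\nu$ sample points $\mathbf x_i$, each has $W_{ij}\le c_2/(c_1\nu)$. So $\sum_iW_{ij}\le C$ for a constant $C$. Jensen's inequality and exchangeability give

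$$\mathbb E\big(\Phi(\hat r_n(\mathbf x_1))-M\big)_+\le C\,\mathbb E\big(\Phi(y)-M\big)_+\qquad\text{for all }M.$$

Thus $\Phi(\hat r_1)$ is uniformly integrable, and Vitali's theorem replaces dominated convergence in Theorem 2. The differentiations there remain valid because $\Phi$ is locally bounded and $\mathbb E\Phi(r(\mathbf x))\le\mathbb E\Phi(y)$.

## Appendix

### A.1 Proof of Theorem 1

Put $K_n(u)=\lambda_n^{-k}K(u/\lambda_n)$ and $b_n=\sup K/(n\lambda_n^k)\to0$. Let $\pi>0$ be the probability that a pair is recorded. A recorded regressor has density $\bar h=h\,[1-F_{\theta^*}(-g)]/\pi$, which is continuous and positive wherever $h$ is.

Let $\xi$ stand for either $1$ or $y$. For $M=0,1,2,\dots$ define

$$a_n(\mathbf x)=\frac1n\sum_i\xi_iK_n(\mathbf x-\mathbf x_i),\qquad \phi_M(\mathbf x)=\bar h(\mathbf x)\,\mathbb E[(\xi-M)_+\mid\mathbf x].$$

For $\xi=y$ we have $\phi_M=\pi^{-1}h\int(g+e-M)_+f_{\theta^*}(e)\,de$. In both cases $\phi_M$ is continuous and integrable, and decreases to zero as $M\to\infty$.

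Split $\xi=\min(\xi,M)+(\xi-M)_+$. Bounding the first part through its variance and the second through its mean gives, at each fixed $\mathbf x$,

$$\mathbb E|a_n-K_n*\phi_0|\le M\sqrt{b_n\,(K_n*\bar h)}+2K_n*\phi_M . \tag{A.1}$$

Call $\mathbf x$ good if $K_n*\phi_M(\mathbf x)\to\phi_M(\mathbf x)$ for all $M$ and both choices of $\xi$. At a good point, letting $n\to\infty$ and then $M\to\infty$ in (A.1) shows that $a_n\to_p\phi_0$. If also $h(\mathbf x)>0$, taking the ratio of the two cases gives $\hat r_n(\mathbf x)\to_pr(\mathbf x)$.

If $h$ and $gh$ are bounded, so is each $\phi_M$. In that case, or if $K$ has bounded support, every point is good, by dominated convergence in $\int K(u)\phi_M(\mathbf x-\lambda_nu)\,du$.

In general $K_n*\phi_M\to\phi_M$ in $L^1$, by continuity of translation. Every subsequence therefore has a further subsequence along which almost every point is good. Integrating the error probability over $\mathbf x$ proves the claim for an independent draw.

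At $\mathbf x=\mathbf x_1$, the first observation contributes at most $b_n\xi_1\to0$ to $a_n$. The other $n-1$ observations are independent of $\mathbf x_1$, so the preceding argument applies to them. □

## References

S. Chen. Non-parametric identification and estimation of truncated regression models. *Review of Economic Studies*, 77:127–153, 2010.

L. Devroye and T. J. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics*, 8:231–239, 1980.

C. Feng, H. Wang, T. Chen, and X. M. Tu. On exact forms of Taylor's theorem for vector-valued functions. *Biometrika*, 101:1003, 2014.

D. Gale and H. Nikaidô. The Jacobian matrix and global univalence of mappings. *Mathematische Annalen*, 159:81–93, 1965.

A. Levy. A simple consistent non-parametric estimator for the regression function in a truncated sample. Working paper, North Carolina State University, 1998, revised December 1999.

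A. Lewbel and O. Linton. Nonparametric censored and truncated regression. *Econometrica*, 70:765–779, 2002.

T. Mäkeläinen, K. Schmidt, and G. P. H. Styan. On the existence and uniqueness of the maximum likelihood estimate of a vector-valued parameter in fixed-size samples. *Annals of Statistics*, 9:758–767, 1981.

B. U. Park, L. Simar, and V. Zelenyuk. Local likelihood estimation of truncated regression and its partial derivatives: theory and application. *Journal of Econometrics*, 146:185–198, 2008.

E. Parzen. On estimation of a probability density function and mode. *Annals of Mathematical Statistics*, 33:1065–1076, 1962.

C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5:595–620, 1977.

I. Van Keilegom and R. J. Carroll. Backfitting versus profiling in general criterion functions. *Statistica Sinica*, 17:797–816, 2007.
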